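# Dependence among sampled hard labels determines the risk of rotation invariant algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When hard labels are sampled from a logistic target $\sigma(x^\top w^\star)$, rotation invariant algorithms have excess risk $\Omega(d/n)$, although the soft labels would identify $w^\star$ exactly. We ask how much of this loss comes from sampling the labels *independently*. We keep the i.i.d. Gaussian inputs and the exact conditional law of every label, and allow the labels a total correlation of $K$ nats. For $d\le n^{1/2-\gamma}$, the optimal excess risk of a rotation invariant algorithm is
$$(1+o(1))\,\frac{d-1}{2n}\,\tau,\qquad\text{where }\ \tau-1-\log\tau=\frac{2K}{d-1},\quad \tau\in(0,1].$$
This holds until $K$ is almost $n$ times the Bayes risk $L^\star$. There the risk saturates at $\exp(-(2+o(1))nL^\star/(d-1))$. Gradient flow on a single neuron attains the same formula with $d$ in place of $d-1$. For an $s$-sparse target, gradient flow on the spindly network attains it with $s$ in place of $d-1$. Dependence therefore removes the $d/n$ barrier, but it also makes the relative cost of rotation invariance exponentially large.

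## 1 Introduction

In distillation, a teacher who knows $w^\star$ annotates a given set of inputs. If it reports the probabilities $p_i=\sigma(x_i^\top w^\star)$, then $d$ examples determine the target. Ghosh, Yu, Warmuth and Bartlett (2026) study a teacher who instead reports one sampled hard label per input. They give an $\Omega((d-1)/n)$ lower bound for rotation invariant algorithms, even when $w^\star$ is sparse.

Their teacher both rounds the probabilities and performs the roundings independently. Only the rounding is forced by the use of hard labels. The teacher could draw all labels jointly, with label $i$ still equal to one with probability exactly $p_i$. Each example would keep its distribution, and the empirical loss of every fixed predictor would remain unbiased. **How much can such a teacher help a rotation invariant learner, and how much dependence does it need?**

We determine this trade-off, including its leading constant. For $u\ge0$, let $\tau(u)\in(0,1]$ solve $\tau-1-\log\tau=u$, so that $e^{-1-u}\le\tau(u)\le e^{-u}$. Put
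$$\Psi(k,K):=\frac{k}{2n}\,\tau\!\Big(\frac{2K}{k}\Big).$$
With total correlation at most $K$, the excess risks are as follows, up to factors $1+o(1)$.

| Learner | Excess risk | Result |
|---|---|---|
| Any rotation invariant algorithm | at least $\Psi(d-1,K)$ | Theorem 3.1 |
| Loss minimizer on the unit sphere | $\Psi(d-1,K)$ | Theorem 5.1 |
| Gradient flow on a single layer | $\Psi(d,K)$ | Theorem 5.1 |
| Gradient flow on the spindly network | $\Psi(s,K)$ | Theorem 5.3 |

The first row holds for every teacher, and each other row for a suitable teacher. Thus $o(d)$ nats are worth nothing to first order, about $0.097(d-1)$ nats halve the risk, and $\Theta(n)$ nats make it exponentially small in $n/d$.

The main difficulty is to keep the marginals exact. Conditioning independent labels on having a small gradient at $w^\star$ changes their marginals. Repairing this by flipping labels is not an option, since a single flip destroys an exponentially small gradient. We show that a slight reweighting of the good labelings restores all $n$ marginals at once.

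**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. We write $h$ and $\mathrm{kl}$ for binary entropy and binary relative entropy, in nats. The number $\gamma\in(0,1/2)$ is fixed, limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$. The positive constants $c,C$ may change between lines and may depend on $\gamma$ when it appears in the statement.

## 2 Preliminaries

*Data model:* The design $X\in\mathbb R^{n\times d}$ has i.i.d. rows $x_i\sim\mathcal N(0,I)$, and $|w^\star|=1$. Labels take values in $\{0,1\}$. Write
$$g=Xw^\star,\qquad p_i=\sigma(g_i),\qquad \varepsilon=y-p,\qquad \kappa=\mathbb E\,\sigma'(g_1).$$
The Bayes risk is $L^\star=\mathbb E\,h(p_1)\approx0.60$.

*Samplers:* A sampler assigns to each $X$ a law $\mu_X$ on $\{0,1\}^n$. It may depend on $w^\star$. Let $P_X$ be the product law with mean $p$.

**Definition 2.1.** A sampler is *faithful* if $\mathbb E[y\mid X]=p$ for every $X$. Its *total correlation* is
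$$\mathrm{TC}(X):=\mathrm{KL}(\mu_X\|P_X)=\sum_i h(p_i)-\mathrm{Entropy}(\mu_X).\tag{1}$$

The setting of Ghosh et al. is the case $\mathrm{TC}=0$.

*Excess risk:* Against a target $\theta$, a predictor $q:\mathbb R^d\to[0,1]$ has excess logistic risk
$$\rho(\theta,q):=\mathbb E_x\,\mathrm{kl}\big(\sigma(x^\top\theta),q(x)\big).$$
An algorithm returns a predictor $q_{X,y}$, which need not be a linear model. It is *rotation invariant* if $q_{XU^\top,y}(Ux)=q_{X,y}(x)$ for all orthogonal $U$. Randomized algorithms are covered by averaging their predictions, which cannot increase $\rho$. We study
$$R(X):=\mathbb E_{y\sim\mu_X}\,\rho(w^\star,q_{X,y}).$$

*Empirical risk:* The empirical logistic loss $\widehat L$ satisfies
$$\widehat L(w^\star+\Delta)-\widehat L(w^\star)=-\frac1n\langle X^\top\varepsilon,\Delta\rangle+\frac1n\sum_i\mathrm{kl}\big(p_i,\sigma(g_i+x_i^\top\Delta)\big).\tag{2}$$
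The labels enter only through $X^\top\varepsilon$. A classical rounding procedure, the cube method of Deville and Tillé (2004), therefore already shows that independence matters.

**Proposition 2.2.** *Let $n\ge Cd$. There is a faithful sampler, using polynomially many arithmetic operations, for which the minimizer of $\widehat L$ on the unit ball has $R(X)\le Cd(d+\log n)/n^2$ w.h.p.*

The proof is in Appendix A. The optimal risk turns out to be much smaller.

## 3 Lower Bound for Rotation Invariant Algorithms

Our upper bounds hold on a set of designs of probability $1-o(1)$. We therefore allow the lower bound to condition on a set of designs.

**Theorem 3.1.** *Let $n\ge d\ge2$ and $k=d-1$. Take any faithful sampler, any rotation invariant algorithm, and any set $A$ of designs with $\mathbb P(A)\ge1/2$ and $\mathbb E[\mathrm{TC}\mid A]\le K$.*

1. *For an absolute constant $c$, $\ \mathbb E[R\mid A]\ge c\,\frac kn\,e^{-2K/k}$.*
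2. *If $d\le n^{1/2-\gamma}$ and $\mathbb P(A)\to1$, then $\mathbb E[R\mid A]\ge(1-o(1))\,\Psi(k,K)$.*

### 3.1 Reduction to a symmetrized model

We use the symmetrization of Warmuth et al. (2025) and Ghosh et al. Draw $(X,y)$ conditionally on $A$, and draw an independent Haar orthogonal matrix $U$. Let $\mathbf P$ be the law of $(Uw^\star,XU^\top,y)$, and rename this triple $(\theta,X,y)$. Rotation invariance gives
$$\mathbf E\,\rho(\theta,q_{X,y})=\bar R:=\mathbb E[R\mid A].$$

Let $\mathbf P_0$ be the law obtained from independent labels without conditioning. Under $\mathbf P_0$, the target $\theta$ is uniform on $\mathbb S^k$ and independent of the Gaussian design. We use three facts about $\mathbf P$:

- The law of $(\theta,X)$ has density at most $2$ relative to its law under $\mathbf P_0$.
- $\mathbf E[y_i\mid\theta,X]=\sigma(x_i^\top\theta)$.
- By data processing, $\mathrm{KL}(\mathbf P\|\mathbf P_0)\le K':=K+\log(1/\mathbb P(A))$.

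The last fact and the Donsker–Varadhan inequality give
$$\mathbf Ef\le K'+\log\mathbf E_0e^f.\tag{3}$$

### 3.2 Excess risk and the posterior on the sphere

The first lemma says that one predictor can be accurate for only a small set of targets. Here $d\theta$ is surface measure.

**Lemma 3.2.** *For every predictor $q$ and every $N>0$,*
$$\log\int_{\mathbb S^k}e^{-N\rho(\theta,q)}d\theta\le\frac k2\log\frac{2\pi}{\kappa N}+Ck\min\{1,\sqrt{k/N}\}.$$

Let $\Pi=\Pi(\theta\mid X,y)$ be the posterior density of $\theta$ under $\mathbf P_0$. The second lemma evaluates it under $\mathbf P$.

**Lemma 3.3.** *We have $\mathbf E\log\Pi\le\frac k2\log\frac{\kappa n}{2\pi}+Ck$. Under the assumptions of Theorem 3.1(2), the term $Ck$ can be replaced by $-\frac k2\tau(2K/k)+o(k)$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.1.* Apply (3) to $f=-N\rho(\theta,q_{X,y})-\log\Pi$. Since $\mathbf E_0[e^f\mid X,y]$ is the integral in Lemma 3.2,
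$$\frac k2\log\frac{\kappa N}{2\pi}-N\bar R\le K'+\mathbf E\log\Pi+Ck\min\{1,\sqrt{k/N}\}.$$
Letting $N\to\infty$ excludes $\bar R=0$, and we may assume $\bar R<\infty$. Take $N=k/(2\bar R)$ and put $r=2n\bar R/k$. The first bound of Lemma 3.3 gives $-\log r\le2K/k+C$, which is part 1.

For part 2 we may assume $r\le1$, so $k/N\to0$. With $\tau=\tau(2K/k)$, the second bound gives
$$-1-\log r\le\frac{2K}k-\tau+o(1)=-1-\log\tau+o(1).\qquad\square$$

## 4 Faithful Samplers with a Small Gradient

Let $W\subseteq\mathbb R^d$ be a fixed $k$-dimensional subspace that either contains $w^\star$ or is orthogonal to it. Write $x_i^W$ for the projection of $x_i$ onto $W$. On $W$, define
$$H=\mathbb E\big[\sigma'(g_1)\,x_1^W(x_1^W)^\top\big],\qquad b_i=(nH)^{-1/2}x_i^W,\qquad Z=\sum_i\varepsilon_ib_i .$$
We have $cI\preceq H\preceq\kappa I$. Indeed, the only possible eigenvalues are $\kappa$ and $\mathbb E[\sigma'(g_1)g_1^2]$, and $\sigma'(g_1)$ decreases in $|g_1|$. Up to sign, $Z$ is the whitened gradient of $\widehat L$ at $w^\star$ along $W$. Independent labels give $\mathbb E|Z|^2=k$.

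**Theorem 4.1.** *Let $d\le n$, $1\le k\le n^{1/2-\gamma}$ and $\gamma k\le K\le(L^\star-\gamma)n$. There is a faithful sampler with $\mathrm{TC}(X)\le K$ for every $X$ such that, w.h.p. over $X$,*
$$\mathbb E\big[|Z|^2\mid X\big]=(1+o(1))\,k\,\tau(2K/k),$$
*and every labeling in the support of $\mu_X$ satisfies*
$$|Z|^2\le kn^{\gamma/3},\qquad\|X^\top\varepsilon\|_\infty\le n^{0.9},\qquad|\langle g,\varepsilon\rangle|\le n^{0.9}.\tag{4}$$

The proof, in Appendix C, has three steps.

1) *Tilting.* We weight independent labels by $\exp(-(1/\tau-1)|Z|^2/2)$. If $Z$ were Gaussian, this would reduce its variance to $\tau$ at a relative entropy cost of $\frac k2(\tau-1-\log\tau)$.

2) *A local limit theorem for moments.* We compute the first four moments of every linear form in $\varepsilon$ under the tilted measure. The estimate holds even for exponentially small $\tau$, as long as the tilt costs less than the entropy of the labels.

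3) *Exact marginals.* These moments show that the mean of every linear form is much smaller than its mean absolute value. By convex separation, multiplying the weights by factors $1+o(1)$ makes all the means exactly zero.

## 5 Upper Bounds for the Single Layer and the Spindly Network

We consider two rotation invariant algorithms. The first minimizes $\widehat L$ on the unit sphere, breaking ties by the lexicographic order of $Xw$. The second runs $\dot w=-\nabla\widehat L(w)$ from $w=0$ to convergence.

**Theorem 5.1.** *Let $2\le d\le n^{1/2-\gamma}$ and $\gamma d\le K\le(L^\star-\gamma)n$. For the samplers of Theorem 4.1, the following hold w.h.p.*

1. *With $W=(w^\star)^\perp$, the minimizer on the sphere has $R(X)=(1+o(1))\Psi(d-1,K)$.*
2. *With $W=\mathbb R^d$, gradient flow converges for every labeling in the support, and its limit has $R(X)=(1+o(1))\Psi(d,K)$.*

Part 1 matches Theorem 3.1. Gradient flow pays for one more dimension because it also learns the norm. It is still asymptotically optimal if $d\to\infty$ and $K=o(d^2)$.

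Without a budget on dependence, the Bayes risk becomes the exponent of the excess risk.

**Corollary 5.2.** *Let $2\le d\le n^{1/2-\gamma}$. The smallest excess risk achievable w.h.p. by a faithful sampler and a rotation invariant algorithm is*
$$\exp\Big(-(2+o(1))\frac{nL^\star}{d-1}\Big).$$

*Proof.* If $\mathbb P(A)\ge1/2$, then (1) and Cauchy–Schwarz give $\mathbb E[\mathrm{TC}\mid A]\le nL^\star+C\sqrt n$. Theorem 3.1(1) gives the lower bound, since $\log n=o(n/d)$. For the upper bound, use Theorem 5.1(1) with $K=(L^\star-\gamma')n$ and let $\gamma'\to0$ sufficiently slowly. $\square$

The spindly network writes $w=u\odot v$ and runs gradient flow on $(u,v)$ from $u=v=\alpha\mathbf 1$. Its weights stay positive, so, like Ghosh et al., we take a nonnegative target.

**Theorem 5.3.** *Fix $s$ and the $s$ positive entries of $w^\star$, and let $S$ be its support. Let $d\le n$ and $\gamma s\le K\le(L^\star-\gamma)n$. Use the sampler of Theorem 4.1 with $W=\mathbb R^S$, and take $\alpha=e^{-5n}$. There is a constant $C_1$, depending on those entries, such that the spindly flow stopped at time $C_1n$ has $R(X)=(1+o(1))\Psi(s,K)$ w.h.p.*

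Theorems 5.1 and 5.3 are proved in Appendix D.

**Rate separation.** Theorem 3.1(1) applies to the labels used in Theorem 5.3. On these labels the spindly network has risk $O(\frac sn e^{-2K/s})$, while every rotation invariant algorithm has risk $\Omega(\frac dn e^{-2K/(d-1)})$. The ratio between dimension and sparsity now appears in the exponent.

## 6 Related works

*Rotation invariance:* Lower bounds for sparse targets go back to Ng (2004) and Warmuth and Vishwanathan (2005). Warmuth et al. (2025) treat overconstrained linear regression, and Ghosh et al. (2026) treat logistic regression with independent labels. Theorem 3.1 recovers the latter bound at $K=0$, where the constant $1/2$ is classical for fixed $d$. Our proof draws on the mixture estimates of Clarke and Barron (1990) and on information-theoretic risk bounds (Zhang, 2006; Nokleby et al., 2016).

*Rounding with exact marginals:* The cube method and the Gram–Schmidt walk design (Harshaw et al., 2024) preserve prescribed marginals. Akbas and Sra (2026) also control relative entropy to the product law. Ercan (2026) obtains laws with exact means and Gaussian comparison, using convex separation, as Dadush et al. (2019) did earlier for subgaussian laws. These guarantees cover arbitrary matrices, so they do not go below the scale of a single entry. Hasler et al. (2026) search algorithmically for the most balanced design with given marginals. Theorem 4.1 reaches exponentially small imbalance for Gaussian inputs, at the optimal entropy cost.

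*Balancing random vectors:* The best signing of $n$ Gaussian vectors in dimension $d=o(n)$ has discrepancy $\Theta(\sqrt n\,2^{-n/d})$ (Karmarkar et al., 1986; Costello, 2009; Turner et al., 2020). A random global sign then gives marginals $1/2$. This symmetry is unavailable for unequal probabilities, which in our problem also depend on the vectors. Our tilt is a smooth form of rejective sampling (Fuller, 2009), which by itself perturbs the marginals. The use of Fourier inversion follows Borgs et al. (2001) and Borst et al. (2023).

*Teaching:* A teacher can also help by deleting examples (Ma et al., 2018; Barak-Pelleg and Berend, 2026) or by synthesizing labels (Liu et al., 2021). Such teachers need not preserve the law of an example.

*Spindly networks:* Oracle rates for early stopping are known for the square loss with independent noise (Vaškevičius et al., 2019; Declèves et al., 2026). Our proof uses the relative entropy potential from the mirror descent view of this network (Amid and Warmuth, 2020).

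## 7 Conclusion

The $d/n$ barrier for hard labels is a consequence of independent sampling. With the law of every example held fixed, the total correlation of the labels determines the best rotation invariant risk, until their entropy is used up.

Two limitations remain. The matching bounds require $d\le n^{1/2-\gamma}$, so for larger $d$ there is a gap between Theorem 3.1(1) and Proposition 2.2. Also, Theorem 4.1 is an existence result, and we do not know how much of the trade-off an efficient teacher can attain.

## Appendix A. Proof of Proposition 2.2

**Lemma A.1.** *If $n\ge Cd$, then w.h.p. $\nabla^2\widehat L(w)\succeq\frac1{32}\sigma'(2M)I$ for all $M>0$, all $|w|\le M$ and all labelings.*

*Proof.* For a unit vector $a$, the set $\{x:|x^\top w|\le2M,\ |x^\top a|\ge1/4\}$ has Gaussian measure at least $3/4$. These sets form a class of VC dimension $O(d)$. By uniform convergence, w.h.p. each contains at least half the inputs. Now use $a^\top\nabla^2\widehat L(w)a=\frac1n\sum_i\sigma'(x_i^\top w)(x_i^\top a)^2$. $\square$

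*Proof of Proposition 2.2.* Start at $p\in[0,1]^n$. While more than $d$ coordinates are fractional, choose a nonzero vector in $\ker X^\top$ supported on them. The line in this direction meets the cube in a segment. Move to one of its endpoints, with probabilities that make the step centered. Each step makes another coordinate integral. Round the last at most $d$ coordinates independently.

This sampler is faithful, and w.h.p.
$$\mathbb E[|X^\top\varepsilon|^2\mid X]\le d\max_i|x_i|^2\le Cd(d+\log n).$$
By (2) and Lemma A.1, the minimizer $w^\star+\Delta$ on the unit ball satisfies $|\Delta|\le C|X^\top\varepsilon|/n$. Its excess risk is at most $|\Delta|^2/8$. $\square$

## Appendix B. Lemmas for the lower bound

### B.1 Proof of Lemma 3.2

Put $\hat\theta=\mathbb E[xq(x)]/\kappa$. For $\theta\in\mathbb S^k$, write $\Delta=\theta-\hat\theta$, $p(x)=\sigma(x^\top\theta)$, $\phi=x^\top\Delta$ and $\rho=\rho(\theta,q)$. Stein's lemma gives $\mathbb E[xp]=\kappa\theta$, so $\mathbb E[\phi(p-q)]=\kappa|\Delta|^2$. By the Cauchy–Schwarz and Pinsker inequalities,
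$$\kappa|\Delta|\le\|p-q\|_{L^2}\le\min\{1,\sqrt\rho\}.$$
The variational formula for $\mathrm{kl}$ and Taylor's theorem give
$$\mathrm{kl}(p,q)\ge\phi p-\log(1-q+qe^\phi)\ge\phi(p-q)-\tfrac12q(1-q)\phi^2e^{|\phi|}.$$
Moreover,
$$\mathbb E\big[q(1-q)\phi^2e^{|\phi|}\big]\le\mathbb E[p(1-p)\phi^2]+C|\Delta|^2\big(\|p-q\|_{L^2}+|\Delta|\big)\le\kappa|\Delta|^2+C\rho\min\{1,\sqrt\rho\}.$$
Together these yield $|\Delta|^2\le\frac{2\rho}\kappa(1+C\min\{1,\sqrt\rho\})$.

Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. A ball of radius $a<1$ meets $\mathbb S^k$ in a cap of area at most $\omega_k(\arcsin a)^k$. The whole sphere has area at most $\omega_k\pi^k$. Since $\hat\theta$ does not depend on $\theta$,
$$\mathrm{area}\{\theta:\rho(\theta,q)\le r\}\le\omega_k(2r/\kappa)^{k/2}\big(1+C\min\{1,\sqrt r\}\big)^k.$$
Integrating against $Ne^{-Nr}dr$ gives
$$\int e^{-N\rho}d\theta\le\Big(\frac{2\pi}{\kappa N}\Big)^{k/2}\,\mathbb E\big(1+C\min\{1,\sqrt{Y/N}\}\big)^k,\qquad Y\sim\mathrm{Gamma}(k/2+1).$$
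The expectation is always at most $e^{Ck}$. When $\delta=\sqrt{k/N}$ is below a small constant, it is at most $\mathbb Ee^{C\delta(k+Y)}\le e^{C'\delta k}$. $\square$

### B.2 Proof of Lemma 3.3

In this proof $p$ and $\varepsilon$ refer to the target $\theta$, and $Z$ is the projection of $X^\top\varepsilon/\sqrt{\kappa n}$ onto $\theta^\perp$. Let $P_\theta(y)$ be the product likelihood, so that $\Pi=P_\theta(y)/\int P_{\theta'}(y)d\theta'$. For any density $f$ on the sphere, Jensen's inequality gives
$$\log\Pi\le\mathbb E_{\theta'\sim f}\Big[\log f(\theta')+\log\frac{P_\theta(y)}{P_{\theta'}(y)}\Big].$$
Choose $f$ to be the density of
$$\theta'=\frac{\theta+z}{|\theta+z|},\qquad z=\frac{m+G}{\sqrt{\kappa n}},$$
where $G$ is a fresh standard Gaussian on $\theta^\perp$, and $m\in\theta^\perp$ may depend on $(\theta,X,y)$.

This chart has Jacobian $(1+|z|^2)^{-d/2}$. The displacement $\Delta=\theta'-\theta$ satisfies $|\Delta|\le|z|$ and $|\Delta-z|\le|z|^2$. Using (2),
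$$\mathbf E\log\Pi\le\frac k2\log\frac{\kappa n}{2\pi e}+\mathbf E\Big[\frac d2|z|^2-\langle X^\top\varepsilon,\Delta\rangle+\sum_i\mathrm{kl}\big(p_i,\sigma(x_i^\top\theta')\big)\Big].\tag{5}$$

*First bound.* Take $m=0$. The linear term in (5) has mean zero by faithfulness. The sum is at most $|X\Delta|^2/8$, which has mean $O(k)$. Finally, $d\,\mathbf E|z|^2=O(k)$ because $d\le n$.

*Second bound.* By passing to subsequences, assume $2K/k\to u\in[0,\infty]$. If $u=\infty$, take $m=0$. Otherwise let $m$ be the projection of $Z$ onto the ball of radius $\sqrt{k\log n}$. In both cases $d\,\mathbf E|z|^2=o(k)$.

Let $\widehat H=\frac1n\sum_i\sigma'(x_i^\top\theta)x_ix_i^\top$. By Taylor's theorem, the sum in (5) is at most
$$\frac n2\|\widehat H\|\,|z|^2+\max_i|x_i|\,\|X\|^2|z|^3.$$
The matrix $\mathbf E_0[\widehat H\mid\theta]$ has norm $\kappa$, and the expected Frobenius distance of $\widehat H$ from it is $O(d/\sqrt n)$. We also have $\mathbf E[\max_i|x_i|\,\|X\|^2]\le Cn\sqrt{d+\log n}$. The sum therefore has mean at most $\frac12(k+\mathbf E|m|^2)+o(k)$. This finishes the case $u=\infty$, where the linear term has mean zero and $\tau(2K/k)\to0$.

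Now let $u<\infty$. Under $\mathbf P_0$, given $\theta$, the vector $X^\top\varepsilon$ is a sum of $n$ independent centered $O(1)$-subgaussian vectors. Hence $\mathbf E_0\exp(c|X^\top\varepsilon|^2/n)\le C^d$, and (3) gives $\mathbf E|X^\top\varepsilon|^2=O(nd)$. Replacing $\Delta$ by $z$ in the linear term thus costs $o(k)$. Since $\mathbf E\langle X^\top\varepsilon,z\rangle=\mathbf E\langle Z,m\rangle\ge\mathbf E|m|^2$, we obtain
$$\mathbf E\log\Pi\le\frac k2\log\frac{\kappa n}{2\pi}-\frac12\mathbf E|m|^2+o(k).$$

It remains to bound $\mathbf E|m|^2$ from below. Under $\mathbf P_0$, given $(\theta,X\theta,y)$, the vector $Z$ is centered Gaussian with covariance $|\varepsilon|^2I/(\kappa n)$. Hoeffding's inequality gives $|\varepsilon|^2\ge\kappa n-n^{0.9}$, except with probability $e^{-2n^{0.8}}$. So for fixed $\beta>0$,
$$\mathbf E_0e^{-\beta|m|^2/2}\le\mathbf E_0e^{-\beta|Z|^2/2}+n^{-\beta k/2}\le(1+\beta)^{-k/2}e^{o(k)}.$$
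By (3),
$$\liminf\frac{\mathbf E|m|^2}k\ge\frac{\log(1+\beta)-u}{\beta}.$$
For $u>0$, the choice $\beta=1/\tau(u)-1$ makes the right side equal to $\tau(u)$. For $u=0$, let $\beta\to0$. $\square$

## Appendix C. Proof of Theorem 4.1

Set
$$\eta=\gamma/3,\qquad K_1=K-k/\log n,\qquad \tau=\tau(2K_1/k),\qquad \beta=1/\tau-1.$$
The derivative of $\log\tau(u)$ is $-1/(1-\tau(u))$. So for large $n$,
$$\tau=(1+o(1))\,\tau(2K/k),\qquad\beta\tau=1-\tau\ge c,\qquad\tau^{-k/2}\le e^{(L^\star-\gamma/2)n}.\tag{6}$$

Identify $W$ with $\mathbb R^k$. Let $B$ have rows $b_i$, and put $D=\mathrm{diag}(\sigma'(g_i))$ and $\Gamma=B^\top DB-I$. The matrix $\Gamma$ is a sum of independent centered terms, so
$$\mathbb E\big[\|\Gamma\|_F^2+(\mathrm{tr}\,\Gamma)^2\big]\le2n\,\mathbb E|b_1|^4\le Ck^2/n.$$
By Chevet's inequality, a standard Gaussian $n\times k$ matrix has expected $\ell_2\to\ell_4$ norm $O(\sqrt k+n^{1/4})$. Markov's inequality and Gaussian concentration now give, w.h.p.,
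$$\|\Gamma\|_F^2+(\mathrm{tr}\,\Gamma)^2\le n^{-\gamma},\quad\|B\|\le C,\quad\|B\|_{2\to4}\le Cn^{-1/4},\quad\min_iD_{ii}\ge e^{-C\sqrt{\log n}}.\tag{7}$$

The probabilities $p_i$ depend on the vectors being balanced. To separate the two, write
$$X=\sqrt{1-n^{-10}}\,X^0+n^{-5}X^1$$
with independent standard Gaussian matrices $X^0,X^1$. Let $P^0$ be the product law with mean $p^0=\sigma(X^0w^\star)$. W.h.p. $\|(X-X^0)w^\star\|_\infty\le n^{-4}$, and then $P^0(y)/P_X(y)=1+O(n^{-3})$ for every $y$. Define the unnormalized measure
$$\nu(y)=\tau^{-k/2}e^{-\beta|Z(y)|^2/2}P^0(y),\qquad\nu[f]=\sum_y\nu(y)f(y).$$
Here $\varepsilon$ and $Z$ are still centered at the true $p$.

### C.1 Moments of the tilted measure

**Lemma C.1.** *W.h.p. the following holds simultaneously for all $\lambda\in\mathbb R^n$ and $\zeta\in\mathbb R^k$ with $B^\top D\lambda=0$ and $|\lambda|^2+|\zeta|^2\le1$. For $j=0,\dots,4$,*
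$$\nu\Big[\big(\langle\lambda,\varepsilon\rangle+\langle\zeta,Z\rangle/\sqrt\tau\big)^j\Big]=\mathbb E\big(\langle\lambda,\bar y-p\rangle+\langle\zeta,G\rangle\big)^j+O(n^{-\eta}),$$
*where the expectation is over independent $\bar y\sim P_X$ and $G\sim\mathcal N(0,I_k)$.*

*Proof.* Expand the left side into terms $\sum_yP^0(y)m(y)\psi(Z(y))$, where
$$\psi(r)=\tau^{-k/2}m'(r/\sqrt\tau)e^{-\beta|r|^2/2}$$
and $m,m'$ are monomials of degree at most four. There are $O(n^8)$ possible pairs $(m,m')$, and the absolute values of the coefficients sum to $O(n^2)$.

Write $\psi(r)=\int\hat\psi(\xi)e^{\mathrm i\langle\xi,r\rangle}d\xi$. By (6),
$$\|\psi\|_1+\|\hat\psi\|_\infty\le C^k,\qquad\|\hat\psi\|_2^2\le C^k\tau^{-k/2}.$$
Split the Fourier integral at $R_0=\sqrt k\log n$ and $R_1=n^7$. We first show that, for all pairs at once, the two outer ranges contribute less than any inverse power of $n$. This controls them uniformly in $(\lambda,\zeta)$.

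*1) Middle frequencies, $R_0<|\xi|\le R_1$.* The sum $\sum_yP^0(y)m(y)e^{\mathrm i\langle\xi,Z\rangle}$ factors over the examples, and every factor has modulus at most one. An example not appearing in $m$ contributes a factor of squared modulus
$$1-2p_i^0(1-p_i^0)(1-\cos\langle b_i,\xi\rangle).$$
The Gaussian $\langle b_i,\xi\rangle$ has variance of order $|\xi|^2/n$. Each of the events $\{p_i^0(1-p_i^0)\ge c\}$ and $\{1-\cos\langle b_i,\xi\rangle\ge c\min(1,|\xi|^2/n)\}$ therefore has probability at least $3/4$. By independence of the rows, the product has expected modulus at most $e^{-c\min(n,|\xi|^2)}$. The expected absolute contribution of this range is at most
$$C^ke^{-cR_0^2}+(CR_1)^ke^{-cn}\le e^{-c'\log^2n}.$$
Markov's inequality and a union bound handle all pairs.

*2) High frequencies, $|\xi|>R_1$.* Let $\psi_{>}$ be this part of $\psi$. Hold out example $n$. Let $y'$, $Z'$ and $m(y')$ denote the labels, the sum defining $Z$, and the monomial with that example omitted. Put
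$$F(r)=\sum_{y'}P^0(y')m(y')\,\psi_>(r+Z'(y')).$$
It suffices to bound $F$ at the two points $(y_n-p_n)b_n$, $y_n\in\{0,1\}$. These points are independent of $F$.

Call $y'$ *light* if $P^0(y')\le e^{-(L^\star-\gamma/4)n}$, and *heavy* otherwise. Under the joint law of $X^0$ and $y'\sim P^0$, the variable $-\log P^0(y')$ is a sum of $n-1$ i.i.d. nonnegative variables with mean $L^\star$. By Chernoff's bound, the expected heavy mass is at most $e^{-cn}$.

For the heavy terms write $\psi_>=\psi-(\psi-\psi_>)$. The first piece contributes a function with expected $L^1$ norm at most $C^ke^{-cn}$. The second contributes a function with expected supremum at most $(CR_1)^ke^{-cn}$.

For the light terms consider
$$\Big|\sum_{y'\text{ light}}P^0(y')m(y')e^{\mathrm i\langle\xi,Z'(y')\rangle}\Big|^2.$$
Condition on $X^0$, which fixes the weights, and expand the square. The centering at $p$ cancels. For $y'\ne y''$, the phase $\sum_i(y_i'-y_i'')\langle b_i,\xi\rangle$ is Gaussian with variance at least $n^{-11}|\xi|^2\ge n^3$. The expected square is thus at most $e^{-(L^\star-\gamma/4)n}+e^{-n^3/2}$. By Plancherel's identity and (6), the light part of $F$ has expected squared $L^2$ norm at most $C^ke^{-\gamma n/4}$.

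Since $k\log n=o(n)$, Markov's inequality gives a constant $\delta>0$ with the following property. W.h.p., all the functions $F$ are bounded by $e^{-\delta n}$ outside one set $E\subset\mathbb R^k$ of Lebesgue measure at most $e^{-\delta n}$. This set is independent of $x_n$.

It remains to show that $(y_n-p_n)b_n$ avoids $E$. If $w^\star\perp W$, condition on $g_n$. Whenever $|y_n-p_n|\ge1/n$, the point is Gaussian with density at most $n^{2k}$.

If $w^\star\in W$, write $x_n^W=(g_n,x^\perp)$. Multiplication by $y_n-p_n$ is the map
$$(g_n,x^\perp)\mapsto\big(\chi(g_n),(y_n-\sigma(g_n))x^\perp\big),\qquad\chi(a)=a(y_n-\sigma(a)).$$
The derivative of $a\sigma(a)$ is $\sigma(a)(1+a\sigma(-a))$, which has exactly one zero. By reflection, $\chi'$ has exactly one zero for either value of $y_n$. So the map is at most two-to-one, with Jacobian $\chi'(g_n)(y_n-p_n)^{k-1}$. W.h.p. both $|\chi'(g_n)|$ and $|y_n-p_n|$ are at least $1/n$. Restricted to this event, $(y_n-p_n)b_n$ has density at most $2n^{2k}$.

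In both cases the probability of hitting $E$ is at most $o(1)+2n^{2k}e^{-\delta n}=o(1)$.

*3) Low frequencies, $|\xi|\le R_0$.* For complex $|z|\le1/2$, let
$$\psi_z(r)=\tau^{-k/2}\exp\big(z\langle\zeta,r\rangle/\sqrt\tau-\beta|r|^2/2\big).$$
The low-frequency part of the $j$th moment is $\Phi^{(j)}(0)$, where
$$\Phi(z)=\int_{|\xi|\le R_0}\hat\psi_z(\xi)\ \mathbb E_{P^0}\big[e^{z\langle\lambda,\varepsilon\rangle+\mathrm i\langle\xi,Z\rangle}\big]d\xi.$$
Let $\varphi$ be the density of $\mathcal N(0,(1-\tau)I_k)$. Gaussian integration gives
$$\hat\psi_z(\xi)e^{-|\xi|^2/2}=\varphi(\xi)\exp\Big(\frac{z^2|\zeta|^2/2-\mathrm iz\sqrt\tau\langle\zeta,\xi\rangle}{1-\tau}\Big).\tag{8}$$
The last factor has $L^2(\varphi)$ norm at most $C$, uniformly in $z$ and $\zeta$.

Put $t=B\xi$. By (7), $\|t\|_\infty\le\|t\|_4\le n^{-\eta}$. Let $\Lambda_i(a)=\log\mathbb E_{P_X}e^{a\varepsilon_i}$. On the complex disc $|a|\le1$, the real part of $1-p_i+p_ie^a$ is bounded below. Hence $\Lambda_i$ is analytic there, and its first four derivatives are uniformly bounded. Replacing $P_X$ by $P^0$ changes it by $O(n^{-4})$. Taylor's theorem gives
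$$\Lambda_i(z\lambda_i+\mathrm it_i)=\Lambda_i(z\lambda_i)+\mathrm izD_{ii}\lambda_it_i-\tfrac12D_{ii}t_i^2-\tfrac{\mathrm i}6\sigma''(g_i)t_i^3+O\big(\lambda_i^2|t_i|+|\lambda_i|t_i^2+t_i^4\big).$$
The cross terms sum to zero because $B^\top D\lambda=0$, and the errors sum to $O(n^{-\eta})$. Set $M(z)=\mathbb E_{P_X}e^{z\langle\lambda,\varepsilon\rangle}$, which is bounded by $C$, and $T(\xi)=\frac16\sum_i\sigma''(g_i)t_i^3$. Then
$$\mathbb E_{P^0}\big[e^{z\langle\lambda,\varepsilon\rangle+\mathrm i\langle\xi,Z\rangle}\big]=M(z)\,e^{-|\xi|^2/2}\,e^{-\xi^\top\Gamma\xi/2-\mathrm iT(\xi)}\big(1+O(n^{-\eta})\big).\tag{9}$$

The third factor in (9) does not involve $(\lambda,\zeta,z)$. We claim that w.h.p. it is within $O(n^{-\gamma/2})$ of $1$ in $L^2(\varphi)$. For the quadratic term, use
$$\int e^{-l\xi^\top\Gamma\xi/2}\varphi\,d\xi=\det(I+l(1-\tau)\Gamma)^{-1/2},\qquad l=1,2.$$
Expanding the determinants and applying (7) gives $\int(e^{-\xi^\top\Gamma\xi/2}-1)^2\varphi\,d\xi\le Cn^{-\gamma}$.

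For the cubic term, $\mathrm{Var}_XT(\xi)\le C|\xi|^6/n^2$. Decompose $t_i$ into a multiple of $g_i$ and an independent centered Gaussian. This gives $|\mathbb E_XT(\xi)|\le C|\langle\xi,w^\star\rangle||\xi|^2/\sqrt n$. Therefore $\mathbb E_X\int T^2\varphi\,d\xi\le Ck^2/n\le Cn^{-2\gamma}$. Since $T$ is real, Markov's inequality proves the claim.

Combine (8) and (9) by Cauchy–Schwarz, and add back the negligible Gaussian tail $|\xi|>R_0$. Uniformly in $(\lambda,\zeta,z)$,
$$\Phi(z)=M(z)\,\mathbb E\psi_z(G)+O(n^{-\eta})=M(z)e^{z^2|\zeta|^2/2}+O(n^{-\eta}).$$
Cauchy's estimate for the derivatives at zero completes the proof. $\square$

### C.2 Restoring the marginals

Work on the events above, and on the event that $g$ and all columns of $X$ have norm at most $2\sqrt n$. Every $a\in\mathbb R^n$ can be written as
$$a=\lambda+B\zeta/\sqrt\tau,\qquad\zeta=\sqrt\tau\,(B^\top DB)^{-1}B^\top Da,\qquad B^\top D\lambda=0.\tag{10}$$
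By (7), $|\lambda|+|\zeta|\le C|a|$. Lemma C.1 therefore gives $\nu[\langle a,\varepsilon\rangle^4]\le C|a|^4$. Applied to the coordinates of $Z$, it also gives
$$\nu[1]=1+O(n^{-\eta}),\qquad\nu[|Z|^2]=k\tau(1+O(n^{-\eta})),\qquad\nu[|Z|^4]\le Ck^2\tau^2.\tag{11}$$
Let $\Omega$ be the set of labelings satisfying (4). By Markov's inequality,
$$\nu[1_{\Omega^c}]\le Cn^{-\eta}+C(d+1)n^{-1.6}\le Cn^{-\eta}.$$

Take any $a\ne0$, scale it so that $|\lambda|^2+|\zeta|^2=1$ in (10), and put $\ell=\langle a,\varepsilon\rangle$. By Lemma C.1 and (7),
$$|\nu[\ell]|\le Cn^{-\eta},\qquad\nu[\ell^2]\ge\min_iD_{ii}-Cn^{-\eta}\ge n^{-o(1)},\qquad\nu[\ell^4]\le C.$$
Hölder's inequality gives
$$\nu[|\ell|]\ge\frac{\nu[\ell^2]^{3/2}}{\nu[\ell^4]^{1/2}}\ge n^{-o(1)},\qquad \nu[|\ell|1_{\Omega^c}]\le Cn^{-3\eta/4}.$$
Hence, for large $n$ and every $a$,
$$|\nu[\ell1_\Omega]|\le n^{-\eta/2}\,\nu[|\ell|1_\Omega].\tag{12}$$

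Consider the compact convex set
$$\big\{\nu[(1+f)1_\Omega\,\varepsilon]:\ f:\{0,1\}^n\to[-n^{-\eta/2},n^{-\eta/2}]\big\}\subset\mathbb R^n.$$
Its support function in direction $a$ is $\nu[\ell1_\Omega]+n^{-\eta/2}\nu[|\ell|1_\Omega]$, which is nonnegative by (12). So the set contains $0$. Choose a corresponding $f$, and let $\mu_X$ be the probability law proportional to $(1+f)1_\Omega\nu$. It has mean exactly $p$ and is supported on $\Omega$.

On $\Omega$ we have $\mu_X/\nu=1+O(n^{-\eta/2})$. By (11) and Cauchy–Schwarz, $\mathbb E_{\mu_X}|Z|^2=k\tau(1+O(n^{-\eta/2}))$. Consequently,
$$\mathrm{KL}(\mu_X\|P_X)=-\frac k2\log\tau-\frac\beta2\,\mathbb E_{\mu_X}|Z|^2+O(n^{-\eta/2})=K_1+O(kn^{-\eta/2})\le K.$$

Whether a law with this mean, support, second moment and relative entropy exists depends only on $X$. We have shown that it exists w.h.p. On the remaining designs take $\mu_X=P_X$. Together with (6), this proves Theorem 4.1. $\square$

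## Appendix D. Proofs of the upper bounds

### D.1 Proof of Theorem 5.1

W.h.p. Lemma A.1 holds, $\max_i|x_i|\le C\sqrt{d+\log n}$, and $\nabla^2\widehat L(w^\star)$ is within $o(1)$ of the population Hessian $H_0$. All estimates below are uniform over labelings satisfying (4).

If $|\Delta|\le C|Z|/\sqrt n$, then (4) gives $\max_i|x_i^\top\Delta|=o(1)$. In this range, both the last term of (2) and the excess risk of $w^\star+\Delta$ equal $(1+o(1))\Delta^\top H_0\Delta/2$.

*Single layer.* Here $H=H_0$, and the linear term of (2) is $-\langle Z,H^{1/2}\Delta\rangle/\sqrt n$. By Lemma A.1 and convexity, $\widehat L$ has a unique minimizer, and it satisfies $|\Delta|\le C|Z|/\sqrt n$. Gradient flow converges to this minimizer. In that range, (2) equals
$$\tfrac12\big|H^{1/2}\Delta-Z/\sqrt n\big|^2-\frac{|Z|^2}{2n}+o\Big(\frac{|Z|^2}n\Big).\tag{13}$$
So the minimizer has $H^{1/2}\Delta=Z/\sqrt n+o(|Z|/\sqrt n)$, and its excess risk is $(1+o(1))|Z|^2/(2n)$.

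*Sphere.* Here $H=\kappa I$ on $W=(w^\star)^\perp$. A point of the sphere has $\Delta=\Delta^W-\frac12|\Delta|^2w^\star$. By (4), the linear term of (2) is
$$-\sqrt{\kappa/n}\,\langle Z,\Delta^W\rangle+O(n^{-0.1}|\Delta|^2).$$
By Lemma A.1, the other term is at least $c|\Delta|^2$ on the whole sphere. Every minimizer therefore has $|\Delta|\le C|Z|/\sqrt n$. In this range (13) holds with $\Delta^W$ in place of $\Delta$, and the excess risk is again $(1+o(1))|Z|^2/(2n)$.

In both cases, average over $\mu_X$ and apply Theorem 4.1. $\square$

### D.2 Proof of Theorem 5.3

Constants may now depend on the nonzero entries of $w^\star$. Fix a labeling satisfying (4), and let $\hat w$ minimize $\widehat L$ on $\mathbb R^S$. Apply Appendix D.1 to the columns in $S$. It shows that $\hat w=w^\star+o(1)$ and that $\hat w$ has excess risk $(1+o(1))|Z|^2/(2n)$. Since $\Psi(s,K)\ge e^{-2n}$ for large $n$, it suffices to prove $|w(C_1n)-\hat w|^2\le Ce^{-4n}$.

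The flow keeps $u=v$, so
$$\dot w=-2\,w\odot\nabla\widehat L(w),\qquad w(0)=e^{-10n}\mathbf 1.$$
W.h.p. $\|X\|\le C\sqrt n$, and then $\widehat L$ and $\nabla\widehat L$ are both $C$-Lipschitz. Let $T_0$ be the first time at which $\sum_{j\notin S}w_j=e^{-5n}$. Consider times $t\le T_0$.

*1) Boundedness.* The loss decreases along the flow, so $\widehat L(w_S)\le2$. By Lemma A.1 on $\mathbb R^S$ and convexity, $\widehat L(w_S)\ge c|w_S-\hat w|$ whenever $|w_S-\hat w|\ge1$. Thus $|w_S|\le M$ for a constant $M$.

*2) Active coordinates.* Let
$$V=\sum_{j\in S}\Big(\hat w_j\log\frac{\hat w_j}{w_j}-\hat w_j+w_j\Big),$$
so that $V(0)\le Cn$. The entries of $\hat w$ on $S$ are bounded below and $w_S$ is bounded. Hence
$$c\min\{V,1\}\le|w_S-\hat w|^2\le CV.$$
By Lemma A.1 on $\mathbb R^S$,
$$\dot V=-2\langle w_S-\hat w,\nabla_S\widehat L(w)\rangle\le-c\min\{V,1\}+Ce^{-5n}.$$
So $V$ falls to $1$ in time $O(n)$ and then decays exponentially to the level $O(e^{-5n})$. For a suitable $C_1$ we get $V(C_1n)\le e^{-4n}$, provided $T_0\ge C_1n$.

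*3) Inactive coordinates.* For $j\notin S$, let $X_j$ be the $j$th column of $X$. Then
$$|\partial_j\widehat L(w)|\le\frac{|X_j^\top\varepsilon|}n+\frac{|X_j^\top(\sigma(X_Sw_S)-p)|}n+Ce^{-5n}.$$
The first term is at most $n^{-0.1}$ by (4). Given $X_S$ and a fixed $w_S$, the second is the absolute value of a centered Gaussian with variance at most $1/n$. It is also $C$-Lipschitz in $w_S$. Take a union bound over $j$ and over a $1/n$-net of the ball of radius $M$ in $\mathbb R^S$. W.h.p. the second term is then uniformly $O(\sqrt{\log n/n})$, on an event that does not involve the labels.

Therefore $\log w_j(t)\le-10n+Cn^{-0.1}t$. Up to time $\min\{T_0,C_1n\}$, the inactive weights sum to at most $ne^{-9n}<e^{-5n}$. Hence $T_0>C_1n$, and step 2 gives $|w(C_1n)-\hat w|^2\le Ce^{-4n}$. $\square$
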